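# A Sharp Computational Threshold for Imitation Learning with a Value-Based Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

A *value-based prior* lets an apprentice combine $m$ demonstrations with an imperfect reward function, by maximizing the log likelihood of a policy plus $\alpha$ times its value. Syed and Schapire gave an algorithm that finds a stationary point of this nonconcave objective, and left open whether it finds the global optimum. We determine exactly how well the objective can be maximized in polynomial time. The answer depends on one number, $\rho$, which is $\alpha/m$ times the regret of the behavior cloning policy. Suppose the transitions are deterministic, or are stochastic and estimated along with the policy. If $\rho\le1$, every stationary point is a global optimum. If $\rho>1$, a one-line change to the algorithm comes within $\rho-1-\log\rho$ of the optimum per demonstration, and improving this by any constant is NP-hard. Sampling from the posterior has the same threshold. For known stochastic transitions, behavior cloning comes within $\rho$, and improving this by any constant is NP-hard for every $\rho>0$.

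## 1 Introduction

Demonstrations and rewards are the two usual ways of telling an agent how to behave. In a finite Markov Decision Process (MDP), each is computationally easy to use alone. The policy that best explains the demonstrations is found by counting, a method known as *behavior cloning*. The policy that earns the most reward is found by dynamic programming.

Often we would like to use both, because demonstrations are scarce and rewards are inaccurate. Syed and Schapire [14] proposed to treat $\alpha$ times the value of a policy as its log prior probability. The log posterior is then the sum of the two easy objectives. However, the likelihood is concave in the action probabilities, the value is linear in the occupancy probabilities, and their sum is in general concave in neither. Syed and Schapire showed that alternating maximization reaches a stationary point, and proposed as future work to show that it always reaches the global optimum.

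In this paper, we settle that question and the corresponding question for all efficient algorithms. The deciding quantity is

$$\rho=\frac{\alpha\times(\text{regret of the behavior cloning policy})}{\text{number of demonstrations}}.$$

It is the log prior odds against the cloned policy, relative to an optimal policy, per demonstration. So $\rho$ is small when the data are plentiful or the mentor is nearly optimal.

We measure error as the shortfall in log posterior per demonstration. Unless P = NP, the best error that can be guaranteed in polynomial time is as follows, up to an arbitrarily small constant.

| Transitions | $0<\rho\le1$ | $\rho>1$ |
|---|---|---|
| Deterministic | $0$ | $\rho-1-\log\rho$ |
| Stochastic, estimated with the policy | $0$ | $\rho-1-\log\rho$ |
| Stochastic, known | $\rho$ | $\rho$ |

These quantities do not depend on the horizon or the number of states, and the demonstrations need not cover the state space. For example, consider learning a dialog policy and a user model together from logged conversations, with total reward in $[0,1]$. Once there are $\alpha$ conversations, the posterior has no suboptimal stationary point.

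We begin with related work and a statement of the problem. We then give the algorithm and its analysis, and use the same ideas to sample from the posterior. The matching lower bounds come last.

## 2 Related Work

The objective, the alternating algorithm and the treatment of unknown transitions are due to Syed and Schapire [14]. Similar combinations of likelihood and reward have been used in robotics by Rajeswaran *et al* [13] and for language models by Ouyang *et al* [12]. Li *et al* [10] met a related nonconvex problem when optimizing over a likelihood-based confidence set of Markov chains, and their guarantee is also convergence to a stationary point.

Global guarantees are known for neighboring objectives. Bhandari and Russo [3] gave conditions under which the value alone has no suboptimal stationary points. Agarwal *et al* [1] added a uniform log barrier, which has the form of a likelihood, and showed that stationary points have nearly optimal *value* when the barrier is weak and the start distribution covers the states. Tiapkin *et al* [15] regularized toward a cloned policy using the opposite direction of the KL divergence, which preserves dynamic programming. None of these results identifies the maximum of the posterior studied here.

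Our proofs borrow three ideas. We parameterize policies by log-linear distributions on trajectories, as did Ziebart *et al* [16]. We use the fact that, in a log-linear model, the log likelihood minus the *logarithm* of an expected nonnegative loss is concave; this cancellation appears in Gimpel and Smith's discussion of softmax-margin training [4]. Finally, our lower bound starts from the minimum label path problem and amplifies it by a graph product of the kind used by Hassin *et al* [6].

## 3 Problem Formulation

The apprentice is given an MDP with a fixed start state and horizon $H$, a parameter $\alpha>0$, and $m\ge1$ trajectories of the mentor. Rewards may depend on the time and the transition, and the available actions may depend on the state.[^1] A policy $\pi$ takes action $a$ in state $s$ at time $t$ with probability $\pi^t_{sa}$, and $K_{sat}$ counts how often the mentor did so.

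[^1]: Our lower bounds for known transitions use only rewards on states, as in [14]. A common action set can be obtained by duplicating actions, which does not change the optimum.

Let $V(\pi)$ be the expected total reward, $V^*$ its maximum, and $J(\pi)=V^*-V(\pi)$ the *regret*. Up to a constant, the log posterior is

$$L(\pi)=\ell(\pi)-\alpha J(\pi),\qquad \ell(\pi)=\sum_{s,a,t}K_{sat}\log\pi^t_{sa}.$$

Logarithms are natural and $0\log0=0$. Write $L^*=\max_\pi L(\pi)$. The *error* of $\pi$ is $(L^*-L(\pi))/m$.

The behavior cloning policy $\hat\pi$ uses the empirical action frequencies, and is uniform where there are no data. It maximizes $\ell$. Define

$$\hat J=J(\hat\pi),\qquad \rho=\frac{\alpha\hat J}{m},\qquad g(y)=\begin{cases}0&0\le y\le1,\\ y-1-\log y&y>1.\end{cases}$$

Since $L^*\le\ell(\hat\pi)$, the error of $\hat\pi$ is at most $\rho$ in every MDP.

## 4 Algorithm and Analysis

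Throughout this section we work on a directed graph with layers $0,\dots,H$, edge set $E$, and a reward on each edge. Layer 0 is a single node $o$, from which every node is reachable. Each node $u$ before layer $H$ has a nonempty set $E_u$ of edges to the next layer, and a policy gives a distribution $(\pi_e)_{e\in E_u}$. A trajectory $\tau$ is a path from $o$ to layer $H$. A deterministic MDP has this form, with a node for each reachable state-time pair and an edge for each action.

Algorithm 1 is the method of [14], started from $\hat\pi$, with one change: the trade-off parameter is clipped. We call one pass of its outer loop a *sweep*, and interpret $m/0$ as $\infty$.

---

**Algorithm 1** Clipped alternating maximization.

---

$\pi\leftarrow\hat\pi$
**repeat**
  $\beta\leftarrow\beta(\pi):=\min\{\alpha,\ m/J(\pi)\}$
  **for** $t=0,\dots,H-1$ **do**
    maximize $\ell(\pi)-\beta J(\pi)$ over the policy in layer $t$
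  **end for**
**until** the desired number of sweeps is reached

---

### 4.1 When transition probabilities are estimated

If the transition probabilities are unknown, we maximize over them jointly with the policy, as in Section 4.1 of [14]. The graph then has nodes $(s,t)$ and $(s,a,t)$. An action leads from $(s,t)$ to $(s,a,t)$, and a transition leads from there to any $(s',t+1)$. An unknown start distribution is one more transition.

In this setting, $\pi$ denotes both sets of probabilities and $\ell$ includes the observed transitions. The value $V^*$ is the largest total reward of any trajectory. Everything in this section applies with these conventions.

### 4.2 A concave relaxation

Let $C(\tau)\ge0$ be $V^*$ minus the reward of $\tau$, so that $J(\pi)=\mathbb E_\pi C$. Let $K_e$ and $K_u$ count the demonstrations through an edge or node. Let $x_e$ and $x_u$ be the probabilities of visiting them under $\pi$. By induction on layers, $\hat\pi$ has $x_e=K_e/m$. Thus $\hat J$ is the average of $C$ over the demonstrations.

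Let $\Phi(y)=y-g(y)$, which equals $y$ for $y\le1$ and $1+\log y$ for $y>1$. This function is concave, strictly increasing, continuously differentiable and 1-Lipschitz. Our relaxation is

$$F(\pi)=\ell(\pi)-m\,\Phi\!\left(\frac{\alpha J(\pi)}m\right)=L(\pi)+m\,g\!\left(\frac{\alpha J(\pi)}m\right).$$

Its maximum $F^*$ is at least $L^*$. Because $\hat\pi$ maximizes $\ell$ and $g$ is nondecreasing,

$$F(\pi)\ge F(\hat\pi)\ \Longrightarrow\ J(\pi)\le\hat J\ \Longrightarrow\ L^*-L(\pi)\le m\,g(\rho)+F^*-F(\pi).\tag{1}$$

We also need a perturbation bound. Put $B=m+\alpha\max_\tau C(\tau)$, and suppose $\pi'_e\ge(1-\zeta)\pi_e$ for all $e$, where $0\le\zeta\le1/2$. Passing from $\pi$ to $\pi'$ lowers $\ell$ by at most $2mH\zeta$. It changes the trajectory distribution by at most $H\zeta$ in total variation. Hence

$$L(\pi')\ge L(\pi)-2BH\zeta,\qquad F(\pi')\ge F(\pi)-2BH\zeta.\tag{2}$$

For $w\in\mathbb R^E$, let $w(\tau)=\sum_{e\in\tau}w_e$. Let $Z_u(w)$ be the sum of $e^{w(\tau)}$ over paths from $u$ to layer $H$. Define the policy $\pi_w$ to take an edge $e$ from $u$ to $v$ with probability $e^{w_e}Z_v/Z_u$. It gives a trajectory $\tau$ probability $e^{w(\tau)}/Z_o$. Every strictly positive policy arises this way, from $w=\log\pi$.

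Finally, define the *residual*

$$D_e(\pi,\beta)=K_e-\mathbb E_\pi\Big[\mathbf 1\{e\in\tau\}\,\big(m+\beta(C(\tau)-J(\pi))\big)\Big].\tag{3}$$

For $0\le\beta\le\alpha$, the expectation in (3) has absolute value at most $B\pi_e$.

**Lemma 4.1.** *The function $f(w)=F(\pi_w)$ is concave, and is $2mH$-Lipschitz in the maximum norm. If $\ell(\pi)$ is finite and $\pi'$ is strictly positive, then*

$$F(\pi')-F(\pi)\le\sum_{e:\,\pi_e>0}D_e(\pi,\beta(\pi))\log\frac{\pi'_e}{\pi_e}.\tag{4}$$

*Proof.* The data consist of $m$ complete trajectories, so $\ell(\pi_w)=K\cdot w-m\log Z_o$. This proves concavity if $C\equiv0$. Otherwise let $Z_C=\sum_\tau C(\tau)e^{w(\tau)}$, so that $J(\pi_w)=Z_C/Z_o$. For $y>0$,

$$\Phi(y)=\max_{0<\lambda\le1}\lambda\big(1+\log(y/\lambda)\big),$$

with the maximum at $\lambda=\min\{y,1\}$. Therefore

$$f(w)=\min_{0<\lambda\le1}\Big\{K\cdot w-m(1-\lambda)\log Z_o-m\lambda\log Z_C-m\lambda\Big(1+\log\frac{\alpha}{m\lambda}\Big)\Big\}.$$

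Both $\log Z_o$ and $\log Z_C$ are convex. So $f$ is a minimum of concave functions, and is concave.

Write $\beta=\beta(\pi_w)$, which equals $\alpha\Phi'(\alpha J/m)$. Differentiating gives

$$\frac{\partial f}{\partial w_e}=K_e-mx_e-\beta\,\mathrm{Cov}(\mathbf 1\{e\in\tau\},C)=D_e(\pi_w,\beta).$$

Since $\beta J\le m$, the weight $m+\beta(C-J)$ in (3) is nonnegative, and it has mean $m$. Thus $\|\nabla f\|_1\le2mH$.

For strictly positive $\pi$, (4) is the tangent inequality for $f$ at $\log\pi$. The general case follows by taking limits. Indeed, an edge with $\pi_e=0$ has $K_e=0$, so its term vanishes in the limit by the bound $|D_e|\le B\pi_e$. $\square$

### 4.3 Optimization procedure

Let $V_u^*$ be the largest reward obtainable from $u$. Give an edge $e$ from $u$ to $v$, with reward $r_e$, the cost $c_e=V_u^*-r_e-V_v^*\ge0$. Then $C(\tau)=\sum_{e\in\tau}c_e$. The costs-to-go under $\pi$ satisfy

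$$Q_e=c_e+J_v,\qquad J_u=\sum_{e\in E_u}\pi_eQ_e,$$

with $J_u=0$ in layer $H$.

Consider a sweep from $\pi$ to $\pi^+$, and mark quantities belonging to $\pi^+$ with a plus sign. When the sweep reaches $u$, the earlier layers have changed and the later ones have not. It therefore chooses the distribution $p$ on $E_u$ to maximize

$$\sum_{e\in E_u}\big(K_e\log p_e-\beta x_u^+p_eQ_e\big).\tag{5}$$

This takes one scalar root search [14]. Put $\bar Q_u=\sum_{e\in E_u}\pi_e^+Q_e$. Multiplying the KKT conditions of (5) by $p_e$, and summing to find the multiplier, gives

$$K_e=\pi_e^+\big(K_u+\beta x_u^+(Q_e-\bar Q_u)\big)\qquad(e\in E_u).\tag{6}$$

In particular, $K_e\le B\pi_e^+$ when $\beta\le\alpha$.

A sweep that gains little can still change the policy greatly at nodes without data. The next lemma shows that it nevertheless leaves a small residual.

**Lemma 4.2.** *Suppose $\ell(\pi)$ is finite, and a sweep with parameter $\beta>0$ increases $\ell-\beta J$ by $\delta$. If $\beta^+$ satisfies $|\beta-\beta^+|J^+\le\beta|J-J^+|$, then*

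$$\|D(\pi^+,\beta^+)\|_1\le4H^2\big(\delta+\sqrt{2mH\delta}\big).$$

*Proof.* For nonterminal $u$, let $b_u=\beta x_u^+(J_u-\bar Q_u)$, and let $S=\sum_u|b_u|$. We have

$$J_u-J_u^+=(J_u-\bar Q_u)+\sum_{e=(u,v)}\pi_e^+(J_v-J_v^+).$$

Unrolling this identity, as in the performance difference lemma [9], shows that $\beta(J-J^+)=\sum_ub_u$. It also shows that, for every $t$,

$$\beta\sum_{v\text{ in layer }t}x_v^+\,|J_v-J_v^+|\le S.\tag{7}$$

*Step 1: Bound $S$.* Fix $u$, and let sums range over $e\in E_u$ with $K_e>0$. Put $y_e=\pi_e/\pi_e^+$ and $\delta_u=b_u-\sum K_e\log y_e$. The numbers $\delta_u$ add up to $\delta$.

The derivative of (5) at $\pi^+$ in the direction of $\pi$ is nonpositive, so $\sum K_e(y_e-1)\le b_u$. Hence $\delta_u\ge\sum K_e\phi(y_e)\ge0$, where $\phi(y)=y-1-\log y$. Both $1-y$ and $\log y$ are at most $\sqrt{2\phi(y)}$. By Cauchy–Schwarz,

$$-\sqrt{2K_u\delta_u}\le\sum K_e(y_e-1)\le b_u=\delta_u+\sum K_e\log y_e\le\delta_u+\sqrt{2K_u\delta_u}.$$

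The counts $K_u$ of nonterminal nodes add up to $mH$. A second use of Cauchy–Schwarz gives $S\le\delta+\sqrt{2mH\delta}$.

*Step 2: Bound the local residuals.* For $e\in E_u$, let

$$\Delta_e=K_e-\pi_e^+\big(K_u+\beta^+x_u^+(Q_e^+-J_u^+)\big),\qquad h_e=\beta Q_e-\beta^+Q_e^+.$$

By (6), $\Delta_e=x_e^+\big(h_e-\sum_{e'\in E_u}\pi_{e'}^+h_{e'}\big)$. Summing over the edges leaving one layer,

$$\sum|\Delta_e|\le2\beta\sum x_e^+|Q_e-Q_e^+|+2|\beta-\beta^+|\sum x_e^+Q_e^+.$$

The first term is at most $2S$ by (7). Costs are nonnegative, so $\sum x_e^+Q_e^+\le J^+$, and the second term is at most $2\beta|J-J^+|\le2S$.

*Step 3: Propagate.* Evaluate all residuals at $(\pi^+,\beta^+)$, and define $D_u$ by (3) with a node in place of an edge. Then $D_o=0$, and every other $D_u$ is the sum of $D_e$ over the edges entering $u$. By the Markov property, conditioning on $e\in E_u$ rather than on $u$ changes the mean of $C$ by $Q_e^+-J_u^+$. Therefore

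$$D_e=\pi_e^+D_u+\Delta_e.$$

By induction, the edges leaving layer $t$ have $\sum|D_e|\le4(t+1)S$. Summing over $t<H$ proves the lemma. $\square$

### 4.4 Analysis

**Theorem 4.3.** *Let $0<\epsilon\le1$ and $\Lambda=\log\frac{8BH|E|}{\epsilon m}$. After $\lceil400H^5\Lambda^3/\epsilon^2\rceil$ sweeps, Algorithm 1 has error at most $g(\rho)+\epsilon$. Moreover, a rational policy with this error can be computed in time polynomial in the input length and $\log(1/\epsilon)$.*

*Proof.* By concavity of $\Phi$, each sweep satisfies

$$F(\pi^+)-F(\pi)\ge\ell(\pi^+)-\ell(\pi)-\beta(J^+-J)=\delta\ge0.$$

By (1), it suffices to bring $F$ within $\epsilon m$ of $F^*$.

As a function of $J$, the clipped parameter $\beta$ is nonincreasing and $\beta J$ is nondecreasing. These two facts imply $|\beta-\beta^+|J^+\le\beta|J-J^+|$ for $\beta^+=\beta(\pi^+)$. So Lemma 4.2 applies to $D=D(\pi^+,\beta^+)$.

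Let $\xi=e^{-\Lambda}$, let $\pi^*$ maximize $F$, and put $\pi'_e=(1-\xi|E_u|)\pi^*_e+\xi$ for $e\in E_u$. By (2) with $\zeta=\xi|E|$, we have $F(\pi')\ge F^*-\epsilon m/4$. Whenever $\pi_e^+>0$,

$$\Big|\log\frac{\pi'_e}{\pi_e^+}\Big|\le\Lambda+\frac{\xi}{\pi_e^+},\qquad |D_e|\le K_e+B\pi_e^+\le2B\pi_e^+.$$

Substituting in (4) yields

$$F^*-F(\pi^+)\le\frac{\epsilon m}4+\Lambda\|D\|_1+2B|E|\xi\le\frac{\epsilon m}2+4H^2\Lambda\big(\delta+\sqrt{2mH\delta}\big).$$

So any sweep that ends with $F^*-F>\epsilon m$ has $\delta>\epsilon^2m/(400H^5\Lambda^2)$. The total gain available is $F^*-F(\hat\pi)\le m\Phi(\rho)\le m\Lambda$, since $\rho\le B/m$. This proves the first claim.

For the second, the cube $[-\Lambda,0]^E$ contains $\log\pi'$. On this cube, $f$ is concave and Lipschitz, and dynamic programming evaluates it to any number of bits in polynomial time. The ellipsoid method maximizes such a function to within $\epsilon m/4$ in the stated time [5]. By (2), we can round the resulting policy at a further loss of $\epsilon m/4$. If the rounded policy has $J>\hat J$, we replace it by $\hat\pi$, which only increases $F$. Now apply the second implication of (1). $\square$

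Below the threshold, neither the clipping nor the initialization matters. By a *stationary point* we mean a policy of finite log likelihood that satisfies the first-order conditions for maximizing $L$.

**Theorem 4.4.** *Suppose $\rho\le1$. Every stationary point of $L$ is a global maximum. From any policy of finite log likelihood, unclipped alternating maximization converges to $L^*$ in value, and every limit point of its sweeps is a global maximum.*

*Proof.* Suppose first that $\ell(\pi)$ is finite and $D(\pi,\alpha)=0$. Then

$$0=\sum_ec_eD_e=m\hat J-mJ(\pi)-\alpha\,\mathrm{Var}_\pi(C).$$

So $\alpha J(\pi)\le\alpha\hat J\le m$, which gives $\beta(\pi)=\alpha$ and $F(\pi)=L(\pi)$. By (4) and (2), $F(\pi)=F^*\ge L^*$. Hence $\pi$ is a global maximum.

Since $L$ is concave in each layer, a sweep with $\beta=\alpha$ may leave a stationary point unchanged. Lemma 4.2 with $\delta=0$ and $\beta^+=\alpha$ then shows that its residual is zero.

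Along any unclipped run, $L$ is nondecreasing and bounded, so $\delta\to0$. Lemma 4.2 gives $D(\cdot,\alpha)\to0$. By continuity, every limit point has finite log likelihood and zero residual. Compactness gives convergence in value. $\square$

The relaxation also permits function approximation. We may restrict $w$ to a convex set, such as the linear combinations of given features [16]. When the maxima are attained, the argument for (1) shows that maximizing the concave function $f$ comes within $mg(\rho)$ of the best $L$ in the class. Here $\rho$ is computed from the maximum likelihood policy of that class.

### 4.5 Sampling from the posterior

A full posterior requires a base measure on policies. We use a Dirichlet measure whose parameters are the counts of weighted imaginary trajectories that cover every edge, in the spirit of Heckerman *et al* [8]. We include these trajectories in $K$, $m$ and $\rho$. Section 4.2 holds unchanged for weighted data, and the posterior is

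$$\nu(d\pi)\propto e^{-\alpha J(\pi)}\prod_e\pi_e^{K_e-1}\,d\pi.$$

We use the following result [2, 11], in its usual model of real arithmetic. Given an evaluation oracle for a concave $M$-Lipschitz function $f$ on $[-R,R]^n$, one can sample the density proportional to $e^f$ within total variation distance $\epsilon$, in time polynomial in $n$, $M$, $R$ and $1/\epsilon$.

**Theorem 4.5.** *Suppose $\rho\le1$, and let $\kappa=\min_eK_e>0$. Then $\nu$ can be sampled within total variation distance $\epsilon$ in time polynomial in the input length, $m$, $1/\kappa$ and $1/\epsilon$.*

*Proof.* Choose a reference edge at each nonterminal node, and fix its weight at zero. The log odds of $e\in E_u$ against the reference edge equal $w_e$ plus a function of the weights in later layers. So the map from the remaining weights to the log odds is a triangular bijection with Jacobian one. In log odds, the Dirichlet density is proportional to $\prod_e\pi_e^{K_e}$. Hence $\nu$ has density proportional to $e^{L(\pi_w)}$ in $w$.

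Let $\tilde\nu$ have density proportional to $e^{f(w)}$. For $e\in E_u$, compare the path from $u$ that takes only reference edges with the path that takes $e$ and then only reference edges. The log ratio of their probabilities is $w_e$, so $\|w\|_\infty\le H\max_e\log(1/\pi_e)$. Consequently

$$f(w)\le-\kappa\|w\|_\infty/H,\qquad f(0)\ge-mH\log|E|-m\Phi(B/m).$$

Together with the Lipschitz bound, these show that a cube of polynomial size carries all but any prescribed inverse polynomial fraction of $\tilde\nu$. By Lemma 4.1, we can therefore sample $\tilde\nu$ efficiently.

Let $Y=\alpha J/m$, and accept a sample of $\tilde\nu$ with probability $e^{-mg(Y)}$. An accepted sample has law $\nu$, so it remains to bound the acceptance probability.

Under the Dirichlet measure with parameters $K$, the nodes are independent and the mean policy is $\hat\pi$. Since $J$ is affine in the distribution at each node, $\mathbb EY=\rho\le1$. Markov's inequality gives $\Pr[Y\le1+1/m]\ge1/(m+1)$. The measure $\tilde\nu$ reweights the Dirichlet measure by $e^{-m\Phi(Y)}$, which is decreasing in $Y$, so the same bound holds under $\tilde\nu$. On this event $mg(Y)\le1$. Thus $O(m\log(2/\epsilon))$ trials suffice, each run to inverse polynomial accuracy. $\square$

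## 5 Lower Bounds

We now show that these guarantees cannot be improved. Section 5.1 gives a small example that explains the function $g$. Sections 5.2 and 5.3 turn it into a reduction, and Section 5.4 draws two consequences.

### 5.1 A two-step environment

Fix $\rho>1$ and take rewards to be negative costs. Three edges leave $o$. Edge $e_1$ costs 1 and leads to a node with no further cost or choice. Edges $e_2$ and $e_3$ lead to a node $u$, at costs 1 and 0. From $u$, edges $e_4$ and $e_5$ cost 2 and 0. One demonstration takes $e_2e_4$, and the other $m-1$ take $e_1$. Thus $\hat J=1+2/m$, and we set $\alpha=\rho m/\hat J$.

Run the unclipped algorithm from $\hat\pi$. The edges at $o$ have costs-to-go $1,3,2$, so (5) gives $\pi_{e_3}=0$ and $\pi_{e_2}<1/(2\alpha)$. At $u$ the algorithm maximizes $\log p-2\alpha\pi_{e_2}p$, and so keeps $\pi_{e_4}=1$. It is now stuck, with $J\ge1$ and $L\le L(\hat\pi)+O(1)$.

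Now divide the cloned probabilities at $o$ by $\rho$, put the remaining mass on $e_3$, and set $\pi_{e_4}=1/m$. This loses $m\log\rho+\log m$ in log likelihood and gains $m(\rho-1)-O(1)$ in log prior. The algorithm's error is therefore at least $g(\rho)-o(1)$ as $m\to\infty$, and Theorem 4.4 fails for every $\rho>1$.

So $g(\rho)$ is the gain from discovering an undemonstrated route of negligible regret. Our reduction makes it NP-hard to tell whether such a route can be used without making the demonstrations too unlikely.

### 5.2 Colored graphs

**Lemma 5.1.** *For every $\Gamma>1$ there are constants $d\ge2$ and $d'$ for which the following problem is NP-hard. We are given an integer $k\ge1$ and a layered graph $G$ with one source and one sink, in which every node lies on a source-sink path. Some nodes other than the source and sink have a color. There are $d'k$ colors. Each color class has $d$ nodes, no two in the same or adjacent layers. We must distinguish:*

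- *Yes: the colored nodes of some source-sink path are exactly the union of $k$ classes.*
- *No: every source-sink path meets at least $\Gamma k$ colors.*

*Proof.* Consider CNF formulas with three distinct variables per clause. It is NP-hard to distinguish satisfiable formulas from those in which every assignment falsifies at least a tenth of the clauses [7]. Given a formula, let $k_1$ be three times the number of clauses. The colors are the $7k_1$ triples $(A,\sigma,z)$, where $A$ is a clause, $\sigma$ is an assignment to its variables that satisfies it, and $z$ is one of those variables.

The graph $G_1$ is a chain of blocks, each lying between two uncolored junction nodes.

- The block for a clause $A$ has seven parallel paths, one for each $\sigma$. Each path has three nodes, colored $(A,\sigma,z)$ for the three variables $z$.
- The block for a variable $z$ has a layer for each clause $A$ containing $z$, with seven nodes colored $(A,\sigma,z)$. Nodes in consecutive layers are joined when their assignments agree on $z$. All nodes in the first and last layers are joined to the respective junctions.

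Each color occurs twice, in different blocks. A satisfying assignment gives a path that consists of $k_1$ complete classes.

Any path chooses an assignment for each clause and a value for each variable. For each pair $(A,z)$ it meets at least one color, and it meets two if those choices disagree on $z$. Every clause falsified by the chosen values causes a disagreement. So in the second case every path meets at least $(31/30)k_1$ colors.

To obtain $G_{j+1}$, replace each colored node of $G_1$ by a copy of $G_j$. If the node had color $c$, rename each color $c'$ in its copy as $(c,c')$. Each layer of $G_1$ is either a junction or wholly colored, so the result is layered.

By induction, $G_j$ has $(7k_1)^j$ classes of size $2^j$, spaced as required. In the first case, some path consists of $k=k_1^j$ complete classes. In the second, every path meets at least $(31/30)^jk$ colors, because copies with different outer colors share no color. Take a constant $j$ with $(31/30)^j\ge\Gamma$. $\square$

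### 5.3 Hardness above the threshold

**Theorem 5.2.** *Fix a rational $\rho>1$ and $0<\epsilon<g(\rho)$. On instances with this value of $\rho$, it is NP-hard to find a policy with error at most $g(\rho)-\epsilon$. This holds for deterministic MDPs with rewards on states. It also holds for estimated transitions with rewards on transitions.*

*Proof.* Fix $\eta\le\epsilon/(8\rho)$ with $1/\eta$ an integer. Apply Lemma 5.1 with $\Gamma=3\rho/\eta^2$, and let $N$ be the number of nodes of $G$. Let $b$ be the least integer with $b\ge d'$ and $2^b\ge(N/\eta)^d$. Set

$$T=2^b,\qquad m=Tkb/\eta.$$

Both are polynomial in $N$. Also $d\le T$ and $T^{-1/2}\le\eta$.

*The environment.* Join $T$ copies of $G$ in series, identifying the sink of each with the source of the next. Add an edge from $o$ to the first source. The last sink is in layer $H$. All of this has zero cost, so $J$ is simply expected cost.

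For each color class in each copy, create one *special* demonstration. It starts at $o$, visits the $d$ nodes of its class in order, and continues to layer $H$. All its edges and all its other nodes are new, including its final node. The class divides it into $d+1$ *stretches*. The first and last stretches cost 1 each, and the middle stretches cost $1/T$ each. Every stretch contains a new node, and we charge its cost at the first such node.

There are $Td'k\le\eta m$ special demonstrations, each of cost between 2 and 3. All the remaining demonstrations follow one further new path from $o$ to layer $H$, of cost 1. Thus $1\le\hat J\le1+2\eta$. Set $\alpha=\rho m/\hat J$, which is at most $\rho m$. At each visited node other than $o$, the cloned policy follows the unique demonstrated edge.

*The Yes case.* Let $P$ be the path from Lemma 5.1, repeated through all the copies. Define $\pi$ as follows.

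- At $o$, divide the cloned probabilities by $\rho$, and send the remaining mass to $P$.
- At a colored node of $P$, take the demonstrated edge with probability $\eta/(NT)$ if the node is last in its class, and with probability $\eta/N$ otherwise. With all remaining probability, and at uncolored nodes of $P$, continue along $P$.
- Elsewhere, follow $\hat\pi$.

The path $P$ contains $Tk$ complete classes and no other colored nodes. Therefore

$$\ell(\hat\pi)-\ell(\pi)=m\log\rho+Tk\big(d\log(N/\eta)+\log T\big)\le m\log\rho+2\eta m.$$

A middle stretch that leaves $P$ returns to $P$, because its whole class lies on $P$. Each of the at most $NT$ colored nodes of $P$ contributes expected cost at most $\eta/(NT)$. So the cost-to-go from any node of $P$ is at most $\eta$.

Each demonstrated edge out of $o$ has cost-to-go no larger than under $\hat\pi$. Indeed, it either keeps its old cost-to-go, or leads to $P$ and has cost-to-go at most $1+\eta\le2$. Hence $J(\pi)\le\hat J/\rho+\eta$, and

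$$L^*-L(\hat\pi)\ge m\big(g(\rho)-3\rho\eta\big).\tag{8}$$

*The No case.* Let $\pi$ maximize $L$. Then $\ell(\hat\pi)-\ell(\pi)\le\alpha\hat J=\rho m$. For a special demonstration $\sigma$, let $p_\sigma$ be the product of $\pi_e$ over all its edges but the first. Every node contributes a nonnegative amount to $\ell(\hat\pi)-\ell(\pi)$, so

$$\sum_\sigma\log(1/p_\sigma)\le\rho m.$$

Call a class *blocked* if its demonstration has $p_\sigma<T^{-1/2}$. Each blocked class contributes more than $b/3$ to this sum, so there are at most $3\rho m/b=\eta T\Gamma k$ of them. Thus at most $\eta T$ copies contain $\Gamma k$ or more blocked classes. Call the other copies *ordinary*.

Say that a trajectory *crosses* a copy if it goes from its source to its sink using only edges of $G$. To cross an ordinary copy $i$, it must visit a node of an unblocked class. From the first such node, it follows that class's demonstration to the end with probability at least $T^{-1/2}$. Therefore

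$$\Pr[\text{cross }i]\le\sqrt T\,\Pr[\text{end at the final node of a special demonstration of copy }i].$$

The events on the right are disjoint for different $i$. So the expected number of copies crossed is at most $\eta T+\sqrt T\le2\eta T$.

A trajectory of cost less than 1 passes through every source and sink, and pays at least $1/T$ in each copy that it does not cross. Hence any trajectory that crosses $n$ copies costs at least $1-n/T$. It follows that $J(\pi)\ge1-2\eta$, and

$$L^*-L(\hat\pi)\le\alpha\big(\hat J-J(\pi)\big)\le4\rho\eta m.\tag{9}$$

In the Yes case, (8) shows that a policy with error at most $g(\rho)-\epsilon$ has $L-L(\hat\pi)\ge5\rho\eta m$. By (9), evaluating $L$ at such a policy distinguishes the two cases.

*Estimated transitions.* Use the nodes above as states, with a single action and the same demonstrations. A transition along an edge has the same cost as before, and every other transition costs 1. The transition probabilities now play the role of $\pi$. The quantities $V^*$, $\hat J$ and $\rho$ are unchanged, and the solution for the Yes case is still available. The argument for the No case also applies, because a trajectory of cost less than 1 uses none of the added transitions. $\square$

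### 5.4 Known stochastic transitions, and sampling

If the transitions are stochastic and known, then an algorithm that ignores the prior already has the best possible worst-case guarantee.

**Theorem 5.3.** *Fix a rational $\rho>0$ and $0<\epsilon<\rho$. For known stochastic transitions and this value of $\rho$, it is NP-hard to find a policy with error at most $\rho-\epsilon$. This holds even if only the first transition is random.*

*Proof.* Choose an integer $q$ with $g(q\rho)>1$ and $(2+\log(q\rho))/q\le\epsilon$. Take a deterministic instance from Theorem 5.2 with parameter $q\rho$, for which error $g(q\rho)-1$ is hard. Suppose it has $m'$ demonstrations and trade-off parameter $\alpha'$.

Add a new start state with one action. This action leads to $o$ with probability $1/q$, and otherwise to a path with no costs or choices. Extend the old demonstrations back to the new start, add $(q-1)m'$ demonstrations along the new path, and set $\alpha=q\alpha'$.

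All regrets are divided by $q$, so $L$ is unchanged. The new instance has $m=qm'$ and parameter $\rho$. It is therefore NP-hard to achieve error $(g(q\rho)-1)/q$, which is at least $\rho-\epsilon$. $\square$

**Theorem 5.4.** *Fix $\bar\rho>1$. Unless NP = RP, no polynomial-time algorithm samples the posterior of Section 4.5 within total variation distance $1/4$ on all deterministic instances with $\rho\le\bar\rho$. This holds even if all trajectories have weight one.*

*Proof.* Fix a rational $\rho_0\in(1,\bar\rho)$ and let $\gamma=\min\{1,g(\rho_0)/4\}$. By Theorem 5.2, finding a policy with $L\ge L^*-2\gamma$ is NP-hard on the instances constructed there with parameter $\rho_0$.

Given such an instance, repeat each demonstration $r$ times, multiply $\alpha$ by $r$, and add one imaginary trajectory through each edge. The new parameter is at most $\rho_0+B|E|/(rm^2)$, where $B$ and $m$ refer to the old instance and are polynomially bounded. The posterior is proportional to $e^{rL}\nu_0$. Here $\nu_0$ is a Dirichlet measure whose parameters are at least 1 and sum to $H|E|$.

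Let $\pi^*$ maximize $L$, and put $\zeta=\gamma/(2BH)$. By (2), $L\ge L^*-\gamma$ on the image of the map $\pi\mapsto(1-\zeta)\pi^*+\zeta\pi$. This map has Jacobian at least $\zeta^{|E|}$, and it multiplies the density of $\nu_0$ by at least $\zeta^{H|E|-|E|}$. So its image has $\nu_0$-measure at least $\zeta^{H|E|}$, and

$$\nu\big(L<L^*-2\gamma\big)\le e^{-r\gamma}\zeta^{-H|E|}.$$

For a polynomially large $r$, this is at most $1/4$ and the new parameter is at most $\bar\rho$. A sampler would then solve the NP-hard problem with probability at least $1/2$. The error is one-sided, by (9). $\square$

## 6 Summary and Future Work

We have determined the polynomial-time approximability of imitation learning with a value-based prior. With deterministic or estimated transitions, the posterior can be maximized and sampled efficiently as long as the prior's log odds against the cloned policy are at most one per demonstration. Beyond that point the best achievable error is $\rho-1-\log\rho$, and clipped alternating maximization attains it. With known stochastic transitions, no efficient algorithm improves on the worst-case error of behavior cloning by any constant, unless P = NP.

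Several questions remain. First, our hard demonstrations are chosen adversarially, and Theorem 5.3 concentrates the mentor's regret in a rare branch. A mentor that is nearly optimal from every state may allow better guarantees under known stochastic transitions. Second, our policies depend on time, and the analysis does not cover stationary policies in discounted MDPs. Finally, our guarantees concern the posterior itself. It would be useful to know how clipping affects the accuracy with which the mentor's policy is recovered.
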